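\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathds{1}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{Multivariate Generative Modelling via Sequential Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
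\maketitle

\begin{abstract}
We extend the minimax theory of generative quantile regression to $k$-dimensional responses. Suppose that each coordinate has a conditional distribution function that is $\beta$-smooth, $\beta\geq1$, in the $d$ covariates and the preceding coordinates. The minimax rate for the Knothe--Rosenblatt map is then $n^{-\beta/(2\beta+d+k-1)}$. The generated distribution can be learned faster: its minimax rate in averaged Wasserstein distance is $n^{-\beta/(2\beta+d+k-2)}$ for $k\geq3$ and $(\log n/n)^{\beta/(2\beta+d)}$ for $k=2$. One Knothe--Rosenblatt generator attains both rates without knowledge of $\beta$. No densities are assumed, and the response may be unbounded.
\end{abstract}

\section{Introduction}

A conditional generative model turns noise and a covariate $X\in[0,1]^d$ into a synthetic response. For a scalar response, the conditional quantile function is such a model. Schmidt-Hieber and Zamolodtchikov \cite{SZ} proved that it can be learned in $L^1$ at the minimax rate $n^{-\beta/(2\beta+d)}$. They assume an integrated H\"older condition of order $\beta$ on the conditional cumulative distribution function (cdf), conditional moments of order $2+\delta$, and a design density bounded above and below.

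A vector $Y\in\RR^k$ can be generated one coordinate at a time, by applying the quantile function of $Y_j$ given $X,Y_1,\dots,Y_{j-1}$ to a fresh uniform variable. This is the Knothe--Rosenblatt map. The article \cite{SZ} ends by asking whether this map yields minimax optimal rates, and under which assumptions.

We answer the question by imposing the smoothness condition of \cite{SZ} on each of the $k$ steps. There are now two losses to consider: the error of the map and the Wasserstein error of the distribution it generates. They coincide for $k=1$. For $k\geq2$ and $\beta\geq1$ we show that their minimax rates differ by one dimension. Adding up the errors of $k$ quantile regressions therefore cannot give the optimal Wasserstein bound. Nevertheless, a suitably fitted Knothe--Rosenblatt map is optimal for both losses, and it adapts to $\beta$ at no cost in the rate. The case $k=1$ contains the main theorem of \cite{SZ}.

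The multivariate Wasserstein rates that we know of require either smoothness at most one in the covariate \cite{BCJ,PMK} or a smooth conditional density \cite{TY}. We need neither. Section \ref{sec.setup} describes the losses, the estimator and the assumptions. Section \ref{sec.rates} states the upper and lower bounds and compares them with earlier work. Section \ref{sec.conclusion} lists what remains open, and the appendix contains the proofs.

\medskip
\noindent\textbf{Notation.} We fix $d,k\geq1$ and take $n\geq3$. The maximum norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. Lipschitz constants and the Wasserstein-$1$ distance $W_1$ refer to the maximum norm. We write $y_{<j}=(y_1,\dots,y_{j-1})$ and use multi-indices $\alpha$ in the usual way. Derivatives of $F(t|z)$ act on $z$. The symbol $\lesssim$ hides constants that depend only on $d,k$ and the fixed parameters $K,C,\delta,\beta_-,\beta_+,A$ introduced below.

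\section{Problem setup}
\label{sec.setup}

We observe independent copies $(X_i,Y_i)$, $1\leq i\leq n$, of $(X,Y)\in[0,1]^d\times\RR^k$. The law $\mu$ of $X$ is unknown and arbitrary. For $1\leq j\leq k$, the $j$-th step conditions on
\[
Z_j:=(X,Y_{<j})\in\mZ_j:=[0,1]^d\times\RR^{j-1}.
\]
For the $i$-th observation, we write $Z_{ij}$ for this vector and $Y_{ij}$ for the $j$-th response coordinate.

\subsection{Model and losses}

A \emph{model} is a tuple $P=(P_1,\dots,P_k)$ of Markov kernels $P_j$ from $\mZ_j$ to $\RR$, with cdfs $F_j(t|z)$. It specifies the law of $Y$ given $X=x$ as $P_x(dy):=\prod_{j=1}^kP_j(dy_j|x,y_{<j})$. Its Knothe--Rosenblatt map is defined recursively by
\[
T_P(u|x):=y,\qquad y_j:=F_j^{-1}(u_j|x,y_{<j}).
\]
If $U$ is uniform on $(0,1)^k$, then $T_P(U|x)\sim P_x$. For a measurable generator $T\colon(0,1)^k\times[0,1]^d\to\RR^k$, set
\begin{align*}
\mL(T,P)&:=\iint\|T(u|x)-T_P(u|x)\|\,du\,\mu(dx),\\
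\mW(T,P)&:=\int W_1\big(\operatorname{Law}(T(U|x)),P_x\big)\,\mu(dx).
\end{align*}
The loss $\mL$ is that of \cite{SZ}: it compares the true and the generated response under the same noise. It is a conditional form of the Knothe--Rosenblatt distance \cite{BPP}. The loss $\mW$ depends only on the generated distribution, and $\mW\leq\mL$. On the real line, $W_1$ is the $L^1$ distance between quantile functions and also between cdfs. Hence $\mW(T_Q,P)=\mL(T_Q,P)$ for all models $Q$ if $k=1$.

The rates for $\mL$ and $\mW$ will be, respectively,
\begin{equation}
\label{eq.rates}
\phi_n(\beta):=n^{-\beta/(2\beta+d+k-1)},\qquad
\psi_n(\beta):=\begin{cases}
n^{-\beta/(2\beta+d)},&k=1,\\
(\log n/n)^{\beta/(2\beta+d)},&k=2,\\
n^{-\beta/(2\beta+d+k-2)},&k\geq3.
\end{cases}
\end{equation}

\subsection{Minimum distance estimators}

Fix a range $0<\beta_-\leq\beta_+<\infty$ for the smoothness, \emph{with $\beta_-\geq1$ if $k\geq2$}, and put $\bar\ell:=\lceil\beta_+\rceil-1$. For $1/h\in\mathbb N$, let $\mC_{j,h}$ be the partition of $\mZ_j$ into grid cubes of side $h$. We test a candidate model $Q$ with two residual statistics.

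The first examines the individual steps. For $s\in(0,1]\cup\{\infty\}$, put $I_{t,s}:=(t-s,t]$ and
\[
R_{h,s}(Q):=\sum_{j=1}^k\sum_{c\in\mC_{j,h}}\int_\RR\sup_q\bigg|\frac1n\sum_{i=1}^n\1\big(Z_{ij}\in c,\ q(Z_{ij})>0\big)\big[\1(Y_{ij}\in I_{t,s})-Q_j(I_{t,s}|Z_{ij})\big]\bigg|\,dt,
\]
where $q$ ranges over polynomials of degree at most $\bar\ell$. Testing on positivity sets is the idea behind the minimum distance estimates of Yatracos \cite{Yat}; see also \cite{DL}.

The second statistic examines the joint law at resolution $h$. Let $\xi$ be uniform on $[-1,1]^k$ and write $g_h(y):=\E g(y+h\xi)$. For $h\geq0$ and a finite signed measure $\nu$ on $\RR^k$ of total mass zero, let
\[
\|\nu\|_h:=\sup\Big\{\int g_h\,d\nu:\ g\text{ bounded},\ \Lip(g)\leq1\Big\}.
\]
Then $\|\nu\|_h\leq\|\nu\|_0$, and $\|P_x-Q_x\|_0=W_1(P_x,Q_x)$ by duality. Let $\Pi$ be the orthogonal projection of $\RR^n$ onto the vectors $(f(X_i))_{i\leq n}$ for which $f$ is a polynomial of degree at most $k\bar\ell$ on each cube of $\mC_{1,h}$. Define
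\[
S_h(Q):=\frac1n\sum_{i=1}^n\bigg\|\sum_{i'=1}^n\Pi_{ii'}\big(\delta_{Y_{i'}}-Q_{X_{i'}}\big)\bigg\|_h.
\]

For $\beta\in[\beta_-,\beta_+]$ we use one bandwidth for each loss,
\begin{equation}
\label{eq.bandwidths}
\eta:=1/\lceil\phi_n(\beta)^{-1/\beta}\rceil,\qquad h:=1/\lceil\psi_n(\beta)^{-1/\beta}\rceil,
\end{equation}
and combine the statistics into
\[
\Gamma_\beta(Q):=\frac{R_{\eta,\infty}(Q)}{\phi_n(\beta)}+\frac{\1(k\geq2)}{\psi_n(\beta)}\bigg[\frac1h\int_0^hR_{h,s}(Q)\,ds+S_h(Q)\bigg].
\]

In the spirit of Lepski's method \cite{Lep}, we select the smoothest candidate that passes the tests. Consider the grid points $\beta_r:=\beta_-+r/\log n\leq\beta_+$, $r=0,1,\dots$, and the countable lists of candidates $\mQ^\circ_r$ specified in the next subsection. Given a threshold $A$, let $\wh r$ be the largest $r$ for which some $Q\in\mQ_r^\circ$ satisfies
\begin{equation}
\label{eq.estimator}
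\max_{r'\leq r}\Gamma_{\beta_{r'}}(Q)<A.
\end{equation}
Let $\wh P$ be the first such $Q$ in $\mQ^\circ_{\wh r}$. If no $r$ qualifies, let $\wh P$ be the first $Q\in\mQ_0^\circ$ with $\Gamma_{\beta_0}(Q)<1+\inf_{\mQ_0^\circ}\Gamma_{\beta_0}$. The estimated generator is $T_{\wh P}$.

\subsection{Smoothness and tail assumptions}

The next definition is that of \cite{SZ}, applied to each step.

\begin{definition}[Smoothness class]
\label{def.smooth}
Let $K>0$ and write $\beta=\ell+\gamma$ with an integer $\ell\geq0$ and $\gamma\in(0,1]$. A model belongs to $\mD_k(K,\beta)$ if, for every $j$,
\begin{enumerate}
\item[$(i)$] the derivatives $\partial^\alpha F_j(t|z)$, $|\alpha|\leq\ell$, exist for all $t,z$ and do not depend on the order of differentiation;
\item[$(ii)$] $\int_\RR|\partial^\alpha F_j(t|z)-\partial^\alpha F_j(t|z')|\,dt\leq K\|z-z'\|^\gamma$ for $|\alpha|=\ell$ and $z,z'\in\mZ_j$.
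\end{enumerate}
\end{definition}

\begin{assumption}
\label{ass}
For constants $K,C,\delta>0$ and all $x\in[0,1]^d$,
\begin{enumerate}
\item[$(i)$] $\int\|y\|^{k+1+\delta}P_x(dy)\leq C$;
\item[$(ii)$] $\int_\RR|F_j(t|x,y)-F_j(t|x,y')|\,dt\leq K\|y-y'\|$ for $2\leq j\leq k$ and $y,y'\in\RR^{j-1}$.
\end{enumerate}
\end{assumption}

Let $\mP_k(\beta)=\mP_k(K,\beta,C,\delta)$ consist of the models in $\mD_k(K,\beta)$ that satisfy Assumption \ref{ass}. For $k=1$, part $(i)$ is the moment condition of \cite{SZ} and part $(ii)$ is empty. No regularity in $t$ is required. For example, $F_j(\cdot|z)$ may be a finite mixture of fixed discrete or singular laws with weights that are smooth in $z$.

The candidates come from larger classes that are nested in $\beta$. For $c\in\mC_{j,h}$ with lowest corner $z_c$, put $V_\alpha(z):=((z-z_c)/h)^\alpha$, so that $0\leq V_\alpha\leq1$ on $c$. Let $\mQ_\beta$ consist of the models that satisfy Assumption \ref{ass}, have $W_1$-continuous kernels, and have the following property. For all $j$, all $h$ and all $c\in\mC_{j,h}$, there are $\theta_\alpha\in L^1(\RR)$ with
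\begin{equation}
\label{eq.approx}
\sup_{z\in c}\int_\RR\Big|F_j(t|z)-\1(t\geq0)-\sum_{|\alpha|\leq\bar\ell}\theta_\alpha(t)V_\alpha(z)\Big|\,dt\leq K(d+k)^{\bar\ell}h^\beta.
\end{equation}
These classes shrink as $\beta$ grows, and $\mP_k(\beta)\subseteq\mQ_\beta$ by Lemma \ref{lem.taylor}. Under locally uniform $W_1$-convergence of the kernels, they are separable metrizable spaces. We take for $\mQ_r^\circ$ a dense sequence in $\mQ_{\beta_r}$. Its only purpose is to make $\wh P$ measurable.

\section{Rates of convergence}
\label{sec.rates}

We first bound both risks of $T_{\wh P}$, and then show that no generator improves on either bound.

\subsection{Upper bound}

\begin{theorem}
\label{th.upper}
Let $K,C,\delta>0$ and $0<\beta_-\leq\beta_+<\infty$, with $\beta_-\geq1$ if $k\geq2$. There are constants $A$ and $C_0$, depending only on these parameters and on $d,k$, with the following property. For all $n\geq3$, all $\beta\in[\beta_-,\beta_+]$, all $P\in\mP_k(K,\beta,C,\delta)$ and all laws $\mu$ on $[0,1]^d$, the estimator defined through \eqref{eq.estimator} satisfies
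\[
\E\big[\mL(T_{\wh P},P)\big]\leq C_0\,\phi_n(\beta)
\qquad\text{and}\qquad
\E\big[\mW(T_{\wh P},P)\big]\leq C_0\,\psi_n(\beta).
\]
\end{theorem}

The rate $\phi_n$ is that of the last quantile regression, which has $d+k-1$ regressors. The main content of the theorem is the faster rate $\psi_n$. To prove it, we split a Lipschitz test function into $g_h$ and $g-g_h$. The second part is bounded by $h$. We show that it is enough to control it through the probabilities that the kernels give to intervals of length at most $h$. Estimating these in place of half-lines saves a factor $\sqrt h$ in the stochastic error, which amounts to one dimension. The part $g_h$ is handled by regression on $X$ alone. This needs polynomial approximations of $x\mapsto P_x$ with error $h^\beta$, which Lemma \ref{lem.product} constructs although the kernels may be singular.

For $k=1$, Theorem \ref{th.upper} gives the upper bound of \cite{SZ}, without a design density and without knowledge of $\beta$. Arbitrary designs were treated for $k=1$ and $\beta\leq1$ by Dombry, Modeste and Pic \cite{DMP}. For responses in $[0,1]^k$, B\'en\'ezet, Cheng and Jaimungal \cite{BCJ} bound the $\mW$-risk when $x\mapsto P_x$ is Lipschitz. The closest work is by Park, Moon and Kim \cite{PMK}. They allow any design and assume that $x\mapsto P_x$ is H\"older in $W_1$ with exponent $\beta\leq1$. Without smoothness in the response, their sharp rates are $(\log n/n)^{\beta/(2\beta+d)}$ for $k=2$ and $n^{-\beta/(k\beta+d)}$ for $k\geq3$. These agree with $\psi_n$ at $\beta=1$. Their exponents never exceed $1/(2+d)$, whereas the exponent of $\psi_n(\beta)$ tends to $1/2$ as $\beta$ grows.

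Tang and Yang \cite{TY} allow higher smoothness, but require smooth conditional densities, possibly on manifolds, and determine the rates up to logarithmic factors. Unconditional rates for smooth densities are due to Niles-Weed and Berthet \cite{NB}. The analyses of triangular maps in \cite{ISPH,WM} also concern smooth densities. For $W_1$-Lipschitz kernels without covariates, \cite{BBBW} and \cite{BE} add up the errors of the kernels. With scalar coordinates and no conditional independence, this gives $n^{-1/(k+1)}$, the analogue of $\phi_n(1)$. We use their recursion for the loss $\mL$. To our knowledge, the bound for $\mW$ with $k\geq2$ and $\beta>1$ is new, as is optimality of one generator for both losses.

\subsection{Lower bound}

The lower bounds hold in a very regular submodel, so the generality of Theorem \ref{th.upper} costs nothing in the rate.

\begin{theorem}
\label{th.lower}
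Let $K,C,\delta,\beta>0$, with $\beta\geq1$ if $k\geq2$, and let $\mu$ be uniform on $[0,1]^d$. There is $c_0=c_0(K,\beta,C,\delta,d,k)>0$ such that, for all $n\geq3$,
\[
\inf_{\wh T}\sup_{P\in\mP_k(\beta)}\E\big[\mL(\wh T,P)\big]\geq c_0\,\phi_n(\beta),
\qquad
\inf_{\wh T}\sup_{P\in\mP_k(\beta)}\E\big[\mW(\wh T,P)\big]\geq c_0\,\psi_n(\beta).
\]
The infima run over all estimated generators, triangular or not. The proof only uses laws $P_x$ whose density with respect to the uniform law on a fixed cube lies in $[1/2,3/2]$.
\end{theorem}

Thus \eqref{eq.rates} gives both minimax rates up to constants. The logarithm for $k=2$ comes from perturbing many scales at once, as in the matching theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. A multiscale minimax lower bound was proved in \cite{PMK}. Our perturbations must in addition keep the last kernel $\beta$-smooth in all its conditioning variables. To separate them we use Lipschitz truncation, which was applied to matching in \cite{AST}.

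The second half of the question in \cite{SZ} concerns the assumptions. Smoothness in the covariate alone does not even allow uniformly consistent estimation of the map.

\begin{proposition}
\label{prop.necessary}
Let $k\geq2$ and let $\mu$ be uniform. Let $\mP'$ consist of the models whose kernels do not depend on $x$ and for which $P_x$ has a density on $[0,1]^k$ with values in $[1/2,3/2]$. Then $\inf_{\wh T}\sup_{P\in\mP'}\E[\mL(\wh T,P)]$ is bounded away from zero uniformly in $n$.
\end{proposition}

\section{Conclusion}
\label{sec.conclusion}

Under stepwise smoothness of order at least one, the Knothe--Rosenblatt map gives minimax optimal conditional generators in every dimension. For $k\geq2$, the generated distribution converges faster than the map. We have not treated $\beta<1$ when $k\geq2$, where later steps can amplify earlier errors, and we do not claim that the moment order $k+1+\delta$ is optimal. The estimator uses $K,C,\delta$ and searches over an infinite class. We do not know whether an efficient algorithm has the same guarantees.

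\appendix
\section{Proofs}

\noindent\textbf{Additional notation.} Let $\mu_j$ be the law of $Z_j$ under the true model $P$, and let $\mu_{j,n}$ be the empirical measure of $Z_{1j},\dots,Z_{nj}$. Thus $\mu_1=\mu$. Write $X^n=(X_1,\dots,X_n)$. For $c\in\mC_{j,h}$, set
\[
b_c:=\sup_{q,q'}\big|(\mu_j-\mu_{j,n})(c\cap\{q>0\}\cap\{q'>0\})\big|,\qquad
B_{j,h}:=\sum_{c\in\mC_{j,h}}(1+\|z_c\|)\,b_c,
\]
where $q,q'$ are polynomials of degree at most $k\bar\ell$. Here and in $R_{h,s}$, restricting to rational coefficients does not change the suprema, so they are measurable.

\subsection{Proof of the upper bound}

We begin with four elementary facts. First, under Assumption \ref{ass},
\begin{equation}
\label{eq.first.moment}
\int_\RR|F_j(t|z)-\1(t\geq0)|\,dt=\int|t|\,P_j(dt|z)\lesssim1+\|z\|.
\end{equation}
Indeed, for $z=(x,y)$ this quantity is $K$-Lipschitz in $y$, and its average under $P_x$ is bounded.

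Second, let $q=\sum_{|\alpha|\leq k\bar\ell}\theta_\alpha V_\alpha$ have coefficients in a vector space. By polynomial interpolation on the unit cube, each $\theta_\alpha$ is a linear combination of finitely many values of $q$ in $c$, with weights independent of $c$ and $h$. For every seminorm $N$, therefore,
\begin{equation}
\label{eq.coefficients}
\sum_\alpha N(\theta_\alpha)\lesssim\sup_{z\in c}N(q(z)).
\end{equation}

Third, if $q$ is real-valued, then on $c$ we have $|q|=\sum_\alpha\theta_\alpha\int_0^1\1(V_\alpha>v)[\1(q>0)-\1(q<0)]\,dv$. Hence
\begin{equation}
\label{eq.transfer}
\int_c|q|\,d\mu_j\leq\int_c|q|\,d\mu_{j,n}+2b_c\sum_\alpha|\theta_\alpha|.
\end{equation}

Fourth, $\Pi$ is block diagonal, with one block of bounded rank for each $c\in\mC_{1,h}$. Put $a_i:=\sum_{i'}|\Pi_{ii'}|$. If the cube containing $X_i$ holds $n_c$ design points, then $a_i^2\leq n_c\sum_{i'}\Pi_{ii'}^2$. As $\Pi$ is an orthogonal projection, it follows that
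\begin{equation}
\label{eq.hat}
\sum_{i'}\Pi_{ii'}^2=\Pi_{ii},\qquad\sum_i\Pi_{ii}\lesssim h^{-d},\qquad\sum_ia_i^2\lesssim n.
\end{equation}

\begin{lemma}
\label{lem.taylor}
For $\beta\in[\beta_-,\beta_+]$, we have $\mP_k(\beta)\subseteq\mQ_\beta$.
\end{lemma}

\begin{proof}
Let $\rho(t,z)$ be $F_j(t|z)$ minus its Taylor polynomial of degree $\ell$ at $z_0\in\mZ_j$. We claim that
\[
\int_\RR|\partial^\alpha\rho(t,z)|\,dt\leq K(d+k)^{\ell-|\alpha|}\|z-z_0\|^{\beta-|\alpha|},\qquad|\alpha|\leq\ell.
\]
For $|\alpha|=\ell$ this is Definition \ref{def.smooth}. Suppose that it holds at order $|\alpha|+1$. Join $z_0$ to $z$ by changing one coordinate at a time, which takes fewer than $d+k$ segments. By Fubini's theorem, for almost every $t$ the derivative of $\partial^\alpha\rho(t,\cdot)$ along each segment is integrable. An everywhere differentiable function with integrable derivative is the integral of that derivative \cite[Theorem 7.21]{Rud}. Since $\partial^\alpha\rho(t,z_0)=0$, integration along the segments and over $t$ proves the claim at order $|\alpha|$.

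By the claim for $\alpha=0$ and \eqref{eq.first.moment}, the Taylor polynomial minus $\1(t\geq0)$ lies in $L^1(\RR)$ for every $z$. So do its coefficients, by interpolation. Letting $z\to z_0$ gives $W_1$-continuity, and taking $z_0=z_c$ gives \eqref{eq.approx}.
\end{proof}

The next lemma passes from the kernels to their product. Each approximating kernel is smoothed at scale $h^\beta$, which bounds its total variation without increasing the order of the error.

\begin{lemma}
\label{lem.product}
Let $P,Q\in\mQ_\beta$ and $c\in\mC_{1,h}$. There are finite signed measures $\nu_\alpha$ of mass zero, $|\alpha|\leq k\bar\ell$, such that
\[
\sup_{x\in c}\Big\|P_x-Q_x-\sum_\alpha V_\alpha(x)\nu_\alpha\Big\|_0\lesssim h^\beta,\qquad\sum_\alpha\|\nu_\alpha\|_0\lesssim1.
\]
\end{lemma}

\begin{proof}
Put $\eps=h^\beta$. For $x\in c$ and $y\in\RR^{j-1}$, let $G_j(t|x,y)$ be the approximation of $F_j(t|x,y)$ from \eqref{eq.approx} on the cube containing $(x,y)$. It is a polynomial in $x$ of degree at most $\bar\ell$. Suppressing $(x,y)$, write $G_j=F_j+\rho$, where $\int|\rho|\,dt\lesssim\eps$. Define the signed kernel
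\[
\wt P_j(dt|x,y):=\frac{G_j(t)-G_j(t-\eps)}{\eps}\,dt
=\frac{F_j(t)-F_j(t-\eps)}{\eps}\,dt+\frac{\rho(t)-\rho(t-\eps)}{\eps}\,dt.
\]
The first term on the right is the convolution of $P_j$ with the uniform law on $[0,\eps]$. The second has mass zero and total variation $\lesssim1$, and it integrates a bounded Lipschitz $f$ to $\eps^{-1}\int(f(t)-f(t+\eps))\rho(t)\,dt$. Thus $\wt P_j$ has mass one and total variation $\lesssim1$, and
\begin{equation}
\label{eq.one.kernel}
\Big|\int f\,d(P_j-\wt P_j)\Big|\lesssim\eps\Lip(f),
\end{equation}
uniformly in $(x,y)$. For the product $\wt P_x:=\wt P_1\otimes\dots\otimes\wt P_k$ at $x$, we have
\[
P_x-\wt P_x=\sum_{j=1}^k\wt P_1\otimes\dots\otimes\wt P_{j-1}\otimes(P_j-\wt P_j)\otimes P_{j+1}\otimes\dots\otimes P_k.
\]
Test the $j$-th term against a bounded $1$-Lipschitz function. By Assumption \ref{ass} $(ii)$, integrating out $y_k,\dots,y_{j+1}$ leaves a bounded $(1+K)^{k-j}$-Lipschitz function. Apply \eqref{eq.one.kernel} to $y_j$, and the total variation bound to the remaining coordinates. This gives $\|P_x-\wt P_x\|_0\lesssim\eps$.

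Construct $\wt Q_x$ in the same way. The density of $\wt P_x-\wt Q_x$ is a polynomial in $x$ of degree at most $k\bar\ell$. For each $x\in c$ it is integrable with integral zero. By interpolation, its coefficients define finite measures $\nu_\alpha$ of mass zero. Since $W_1(P_x,Q_x)\lesssim1$, the last assertion follows from \eqref{eq.coefficients}.
\end{proof}

For two models $P,Q$, define
\[
\Delta_{j,s}(t,z):=P_j(I_{t,s}|z)-Q_j(I_{t,s}|z),\qquad
D_s:=\sum_{j=1}^k\iint|\Delta_{j,s}(t,z)|\,dt\,\mu_j(dz).
\]

\begin{lemma}
\label{lem.two.scale}
If $P,Q$ satisfy Assumption \ref{ass} and $0<h\leq1$, then
\[
\mL(T_Q,P)\lesssim D_\infty,\qquad
\mW(T_Q,P)\lesssim\int\|P_x-Q_x\|_h\,\mu(dx)+\frac1h\int_0^hD_s\,ds.
\]
\end{lemma}

\begin{proof}
Let $Y=T_P(U|X)$ and $Y'=T_Q(U|X)$, with $U$ independent of $X$. As $U_j$ is independent of $(X,Y_{<j},Y'_{<j})$, the $j$-th coordinates satisfy
\[
\E|Y_j-Y'_j|=\E W_1\big(P_j(\cdot|X,Y_{<j}),Q_j(\cdot|X,Y'_{<j})\big)\leq D_\infty+K\sum_{j'<j}\E|Y_{j'}-Y'_{j'}|.
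\]
Induction on $j$ gives the first bound.

For the second, fix $x$ and a bounded $1$-Lipschitz $g$. The contribution of $g_h$ to $\int g\,d(P_x-Q_x)$ is at most $\|P_x-Q_x\|_h$. Put $f_k:=g-g_h$ and, recursively, $f_{j-1}(y_{<j}):=\int f_j(y_{<j},t)\,Q_j(dt|x,y_{<j})$. Then $|f_j|\leq h$ and $\Lip(f_j)\leq2(1+K)^{k-j}$. Telescoping gives
\begin{equation}
\label{eq.telescope}
\int f_k\,d(P_x-Q_x)=\sum_{j=1}^k\int\bigg[\int f_j(y_{<j},t)\,(P_j-Q_j)(dt|x,y_{<j})\bigg]P_x(dy).
\end{equation}
To bound the inner integrals, let $\nu$ be a finite signed measure on $\RR$ and put $m(s):=\int|\nu(I_{t,s})|\,dt$. For Lipschitz $f$ with $|f|\leq h$, write $f(v)=h^{-1}\int_0^hf(v+s)\,ds-h^{-1}\int_0^h[f(v+s)-f(v)]\,ds$. Fubini's theorem yields
\[
\int f\,d\nu=\frac1h\int f(t)\nu(I_{t,h})\,dt-\frac1h\int_0^h\!\!\int f'(t)\nu(I_{t,s})\,dt\,ds
\leq m(h)+\frac{\Lip(f)}h\int_0^hm(s)\,ds.
\]
Averaging $m(h)\leq m(s)+m(h-s)$ over $s$ gives $m(h)\leq2h^{-1}\int_0^hm(s)\,ds$. Insert these bounds in \eqref{eq.telescope}, take the supremum over $g$, and integrate over $x$.
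\end{proof}

We next bound the right-hand sides by the residual statistics. These inequalities hold for every sample.

\begin{lemma}
\label{lem.residual}
If $P,Q\in\mQ_\beta$, $1/h\in\mathbb N$ and $s\in(0,1]\cup\{\infty\}$, then
\begin{align}
D_s&\lesssim h^\beta+R_{h,s}(P)+R_{h,s}(Q)+\big((s\wedge1)+h^\beta\big)\sum_{j=1}^kB_{j,h},\label{eq.fine}\\
\int\|P_x-Q_x\|_h\,\mu(dx)&\lesssim h^\beta+S_h(P)+S_h(Q)+B_{1,h}.\label{eq.coarse}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Proof of \eqref{eq.fine}.} Fix $j$ and $c\in\mC_{j,h}$, and write $\Delta=\Delta_{j,s}$. By \eqref{eq.approx}, there is $q_t(z)=\sum_{|\alpha|\leq\bar\ell}\theta_\alpha(t)V_\alpha(z)$ with $\sup_{z\in c}\int|\Delta(t,z)-q_t(z)|\,dt\lesssim h^\beta$. For $z\in c$, the integral $\int|\Delta(t,z)|\,dt$ is at most $2s$ if $s\leq1$. If $s=\infty$, it is $\lesssim1+\|z_c\|$ by \eqref{eq.first.moment}. Hence \eqref{eq.coefficients} gives
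\[
\sum_\alpha\int|\theta_\alpha(t)|\,dt\lesssim\big((s\wedge1)+h^\beta\big)(1+\|z_c\|).
\]
For fixed $t$, replace $\Delta$ by $q_t$ and apply \eqref{eq.transfer}. Then split $c$ according to the sign of $q_t$, and replace $q_t$ by $\Delta$ again. This yields
\[
\int_c|\Delta|\,d\mu_j\leq\int_c|\Delta-q_t|\,d(\mu_j+\mu_{j,n})+2b_c\sum_\alpha|\theta_\alpha(t)|
+2\sup_q\bigg|\int_{c\cap\{q>0\}}\Delta\,d\mu_{j,n}\bigg|.
\]
The supremum, over polynomials of degree at most $\bar\ell$, is bounded by the sum of the integrands indexed by $(j,c,t)$ in $R_{h,s}(P)$ and $R_{h,s}(Q)$. Integrate over $t$ and sum over $c$ and $j$.

\textbf{Proof of \eqref{eq.coarse}.} On each $c\in\mC_{1,h}$, let $\nu(x)=\sum_\alpha V_\alpha(x)\nu_\alpha$ be given by Lemma \ref{lem.product}. The map $N(v):=\|\sum_\alpha v_\alpha\nu_\alpha\|_h$ is a seminorm on a space of fixed finite dimension $m$. Auerbach's lemma, applied to the quotient by its kernel, provides at most $m$ linear forms $e_l$ with $\max_l|e_l|\leq N\leq\sum_l|e_l|$. The real polynomials $x\mapsto e_l((V_\alpha(x))_\alpha)$ have coefficients bounded by $\|\nu_\alpha\|_h\lesssim1$. Applying \eqref{eq.transfer} to each of them and summing over $c$ gives
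\[
\int\|\nu(x)\|_h\,\mu(dx)\lesssim\frac1n\sum_{i=1}^n\|\nu(X_i)\|_h+B_{1,h}.
\]
Since $\Pi$ reproduces piecewise polynomials, $\nu(X_i)=\sum_{i'}\Pi_{ii'}\nu(X_{i'})$. Lemma \ref{lem.product} then gives
\[
\|\nu(X_i)\|_h\lesssim\Big\|\sum_{i'}\Pi_{ii'}(P_{X_{i'}}-Q_{X_{i'}})\Big\|_h+a_ih^\beta.
\]
The average over $i$ of the first term is at most $S_h(P)+S_h(Q)$, and $n^{-1}\sum_ia_i\lesssim1$ by \eqref{eq.hat}. A last application of Lemma \ref{lem.product} replaces $\nu(x)$ by $P_x-Q_x$.
\end{proof}

With the bandwidths \eqref{eq.bandwidths}, collect the terms that do not depend on $Q$ in
\[
M_\beta:=\Gamma_\beta(P)+\frac1{\phi_n(\beta)}\sum_{j=1}^kB_{j,\eta}+\frac{\1(k\geq2)}{\psi_n(\beta)}\Big[B_{1,h}+h\sum_{j=1}^kB_{j,h}\Big].
\]
Lemmas \ref{lem.two.scale} and \ref{lem.residual} imply, for all $P,Q\in\mQ_\beta$,
\begin{equation}
\label{eq.master}
\frac{\mL(T_Q,P)}{\phi_n(\beta)}+\frac{\mW(T_Q,P)}{\psi_n(\beta)}\lesssim1+M_\beta+\Gamma_\beta(Q).
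\end{equation}
For $k\geq2$ we used $s+h^\beta\leq2h$ when $s\leq h$. For $k=1$ the two terms on the left are equal.

\begin{lemma}
\label{lem.stochastic}
There is $A_0\geq1$, depending only on $d,k,K,C,\delta,\beta_\pm$, such that for all $\beta\in[\beta_-,\beta_+]$, all $\mu$ and all $P$ satisfying Assumption \ref{ass},
\[
\E\big[(M_\beta-A_0)_+^2\big]\lesssim\frac1{n\psi_n(\beta)^2}.
\]
\end{lemma}

\begin{proof}
We use Dudley's bound for Vapnik--Chervonenkis classes \cite[Chapters 3 and 4]{DL}. If $\mathcal A$ has VC dimension at most $v\geq1$, the points $z_1,\dots,z_m$ are fixed, and $\sigma_i$ are independent random signs, then $\E\sup_{E\in\mathcal A}|\sum_i\sigma_i\1(z_i\in E)|$ is at most a universal constant times $\sqrt{vm}$. Positivity sets of polynomials of bounded degree, and their pairwise intersections, have bounded VC dimension.

\textbf{Mean of $R_{h,s}(P)$.} Fix $j$. Let $J_t=I_{t,s}$, except that $J_t=(t,\infty)$ if $s=\infty$ and $t\geq0$. Replacing $I_{t,s}$ by $J_t$ changes at most the common sign of the residuals. They are independent and centred given $Z_{1j},\dots,Z_{nj}$. Symmetrize, and apply Dudley's bound to the observations with $Z_{ij}\in c$ and $Y_{ij}\in J_t$. The integrand indexed by $(j,c,t)$ then has mean $\lesssim\sqrt{p_{c,t}/n}$, where $p_{c,t}:=\PP\{Z_{1j}\in c,\ Y_{1j}\in J_t\}$.

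Let $w_{c,t}:=(1+|t|+\|z_c\|)^{k+\delta}$. The pair $(z_c,t)$ has only $j\leq k$ unbounded coordinates, so $\sum_c\int w_{c,t}^{-1}\,dt\lesssim h^{-(d+j-1)}$. The set of $t$ with $y\in J_t$ is $[y,y+s)$ if $s\leq1$, and the interval between $0$ and $y$ if $s=\infty$. Therefore
\[
\sum_c\int w_{c,t}\,p_{c,t}\,dt\lesssim(s\wedge1)\,\E(1+\|Y\|)^{k+1+\delta}\lesssim s\wedge1.
\]
The Cauchy--Schwarz inequality gives, for every bandwidth $h$,
\begin{equation}
\label{eq.mean.R}
\E R_{h,s}(P)\lesssim\sqrt{\frac{s\wedge1}{nh^{d+k-1}}}.
\end{equation}

\textbf{Mean of $B_{j,h}$.} In the same way, $\E b_c\lesssim\sqrt{\mu_j(c)/n}$. Hence
\begin{equation}
\label{eq.mean.B}
\E B_{j,h}\lesssim\frac1{\sqrt n}\Big[\sum_c(1+\|z_c\|)^{-(k-1+\delta)}\Big]^{1/2}\Big[\sum_c(1+\|z_c\|)^{k+1+\delta}\mu_j(c)\Big]^{1/2}
\lesssim\frac1{\sqrt{nh^{d+j-1}}}.
\end{equation}

\textbf{Conditional mean of $S_h(P)$ for $k\geq2$.} As in \cite{AST,BL}, we bound a smoothed transport cost by a Hilbert norm. Put $\omega(h):=\log(e/h)$ if $k=2$ and $\omega(h):=h^{2-k}$ if $k\geq3$. For Lipschitz $g$, differentiate $r\mapsto g_r(y)$ on $[h,1]$ and $r\mapsto g_1(ry)$ on $[0,1]$. This gives $g_h(y)-g_1(0)=\int\nabla g(u)\cdot v_y(u)\,du$, where
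\[
v_y(u):=-\int_h^1\frac{u-y}{r(2r)^k}\1(\|u-y\|\leq r)\,dr+\frac y{2^k}\int_0^1\1(\|u-ry\|\leq1)\,dr.
\]
The first term has norm $\lesssim(h\vee\|u-y\|)^{1-k}\1(\|u-y\|\leq1)$, so its squared $L^2$ norm is $\lesssim\omega(h)$. In the second term, $r$ ranges over a set of length at most $2/\|y\|$. That term is thus bounded by a constant, and its $L^1$ norm is $\lesssim\|y\|$. Both terms vanish for $\|u\|>1+\|y\|$. With $w(u):=(1+\|u\|)^{k+\delta}$, we get
\[
\int w(u)|v_y(u)|^2\,du\lesssim\omega(h)(1+\|y\|)^{k+1+\delta}.
\]
As $1/w$ is integrable and $|\nabla g|\leq1$ when $\Lip(g)\leq1$, the Cauchy--Schwarz inequality gives
\[
\Big\|\sum_{i'}\Pi_{ii'}(\delta_{Y_{i'}}-P_{X_{i'}})\Big\|_h^2\lesssim\int w(u)\Big|\sum_{i'}\Pi_{ii'}\big(v_{Y_{i'}}(u)-\E[v_{Y_{i'}}(u)|X_{i'}]\big)\Big|^2du.
\]
Given $X^n$, the summands are independent and centred. By Assumption \ref{ass} $(i)$ and \eqref{eq.hat}, the right-hand side has conditional mean $\lesssim\omega(h)\Pi_{ii}$. Using \eqref{eq.hat} again,
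\begin{equation}
\label{eq.mean.S}
\E[S_h(P)|X^n]\lesssim\frac1n\sum_{i=1}^n\sqrt{\omega(h)\Pi_{ii}}\lesssim\sqrt{\frac{\omega(h)}{nh^d}}.
\end{equation}

\textbf{Fluctuations.} The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance of a function of independent variables by half the sum of its expected squared changes when one variable is resampled. By \eqref{eq.first.moment}, replacing $(X_i,Y_i)$ by $(X_i',Y_i')$ changes $R_{h,s}(P)$ by $\lesssim(1+\|Y_i\|+\|Y_i'\|)/n$, uniformly in $s$ and $h$. The same holds for $B_{j,h}$. These variables, and $h^{-1}\int_0^hR_{h,s}(P)\,ds$, thus have variance $\lesssim1/n$. Given $X^n$, resampling $Y_i$ changes $S_h(P)$ by at most $a_i\|Y_i-Y_i'\|/n$. By \eqref{eq.hat}, its conditional variance is also $\lesssim1/n$.

The bandwidths \eqref{eq.bandwidths} satisfy $(n\eta^{d+k-1})^{-1/2}\lesssim\phi_n(\beta)$ and, for $k\geq2$,
\[
(nh^{d+k-2})^{-1/2}\leq\sqrt{\omega(h)/(nh^d)}\lesssim\psi_n(\beta).
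\]
By \eqref{eq.mean.R}--\eqref{eq.mean.S}, each of the finitely many summands of $M_\beta$ has bounded mean. Since $\psi_n(\beta)\lesssim\phi_n(\beta)$, each has variance $\lesssim1/(n\psi_n(\beta)^2)$. For the summand containing $S_h(P)$, both statements hold conditionally on $X^n$. It suffices to take $A_0\geq1$ larger than the sum of the bounds on the means.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th.upper}}]
We first check that, for a fixed sample, each $\Gamma_{\beta_r}$ is continuous on $\mQ_{\beta_0}$. Suppose that $Q^{(m)}\to Q$. Uniformly in $s$,
\[
|R_{h,s}(Q^{(m)})-R_{h,s}(Q)|\leq\frac2n\sum_{i,j}W_1\big(Q_j^{(m)}(\cdot|Z_{ij}),Q_j(\cdot|Z_{ij})\big)\to0.
\]
Next, apply the first bound of Lemma \ref{lem.two.scale} with design $\delta_x$ and true model $Q$. By \eqref{eq.first.moment} and dominated convergence, $W_1(Q_x^{(m)},Q_x)\to0$ for every $x$. So $S_h(Q^{(m)})\to S_h(Q)$ as well. Consequently, if an element of $\mQ_{\beta_r}$ satisfies \eqref{eq.estimator}, so does an element of $\mQ_r^\circ$. Also, $\Gamma_{\beta_0}$ has the same infimum over $\mQ_0^\circ$ and $\mQ_{\beta_0}$.

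Take $A:=2A_0$, and abbreviate $\phi_r,\psi_r,M_r,\Gamma_r$ for the quantities at $\beta_r$. Changing $\beta$ by at most $1/\log n$ changes each rate in \eqref{eq.rates} by at most a factor $e$. Let $\beta_{r_*}$ be the largest grid point not exceeding $\beta$. By Lemma \ref{lem.taylor}, $P\in\mQ_{\beta_r}$ for all $r\leq r_*$. Let $\tau$ be the smallest $r\leq r_*$ with $M_r\geq A$, and put $\tau=r_*+1$ if there is none.

If $\tau\geq1$, then $P$ satisfies \eqref{eq.estimator} with $r=\tau-1$, so $\wh r\geq\tau-1$. Hence $\wh P\in\mQ_{\beta_{\tau-1}}$ and $\Gamma_{\tau-1}(\wh P)<A$. By \eqref{eq.master}, the two losses are $\lesssim\phi_{\tau-1}$ and $\lesssim\psi_{\tau-1}$. If $\tau=0$, then $\wh P\in\mQ_{\beta_0}$ and $\Gamma_0(\wh P)\leq A\vee(1+\Gamma_0(P))\lesssim M_0$. The losses are then $\lesssim\phi_0M_0$ and $\lesssim\psi_0M_0$. In all cases,
\[
\mL(T_{\wh P},P)\lesssim\phi_n(\beta)+\sum_{r=0}^{r_*}\phi_rM_r\1(M_r\geq A),
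\]
and the same holds for $\mW$ with $\psi$ in place of $\phi$.

Since $M_r\1(M_r\geq A)\leq2(M_r-A_0)_+^2$, Lemma \ref{lem.stochastic} bounds the mean of the $r$-th term, for either loss, by a multiple of $\phi_r/(n\psi_r^2)$. If $k=1$, this equals $1/(n\phi_r)\leq n^{-1/2}$. If $k\geq2$, then $d':=d+k-1\geq2$ and
\[
\frac{\phi_r}{n\psi_r^2}\leq n^{-\frac{\beta_r}{2\beta_r+d'}-\frac{d'-1}{2\beta_r+d'-1}}\leq n^{-\frac{\beta_r+d'-1}{2\beta_r+d'}}\leq n^{-1/2}.
\]
The sum therefore has mean $\lesssim n^{-1/2}\log n$. As $d\geq1$ and $\beta\leq\beta_+$, this is $\lesssim\psi_n(\beta)\lesssim\phi_n(\beta)$.
\end{proof}

\subsection{Proofs for the lower bounds}

Throughout this subsection, $\mu$ is uniform and constants may depend on $\beta$. We use a version of Assouad's argument \cite[Section 2.7.2]{Tsy} that does not require an additive loss.

\begin{lemma}
\label{lem.assouad}
Let $P^w$, $w\in\{0,1\}^N$, be models. Suppose that the laws of $(X,Y)$ have $\chi^2$-divergence at most $1/(2n)$ whenever their indices differ in one coordinate. Then there is a random pair $(w,w')$ with $\PP\{w_e\neq w_e'\}\geq1/4$ for every coordinate $e$ such that
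\[
\inf_{\wh T}\max_w\E\big[\mL(\wh T,P^w)\big]\geq\tfrac12\E\big[\mL(T_{P^{w'}},P^w)\big],
\]
and likewise for $\mW$.
\end{lemma}

\begin{proof}
Draw $w$ uniformly and the sample from $P^w$. Given the sample, draw $w'$ from the posterior, independently of $w$. Then $w$ and $w'$ have the same joint law with the sample, and the triangle inequality gives the displayed bound. By Pinsker's inequality, neighbouring sample laws have total variation distance at most $1/2$. By convexity, the same holds for the mixtures over $\{w_e=0\}$ and $\{w_e=1\}$. The variable $w_e'$ is a randomized test between these mixtures, so it errs with probability at least $1/4$.
\end{proof}

Fix a nonzero smooth $\kappa\geq0$ with compact support in $(0,1)$. For a cube $c$ of side $h$, put $\Phi_c(z):=\prod_i\kappa((z-z_c)_i/h)$. Fix also a nonzero $C^1$ quadratic spline $\zeta$ on $\RR$, supported in $[0,1]$, with knots at multiples of $1/10$, and orthogonal to all polynomials of degree at most $6$. It exists because such splines form a space of dimension $8$ before the $7$ orthogonality constraints are imposed. Integration by parts shows that $\zeta'$ is orthogonal to the same polynomials.

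Let $\Lambda$ be a set of $L$ positive integers. Let $\mE$ consist of the pairs $e=(l,v)$ with $l\in\Lambda$ and $v\in\{0,\dots,10^l-1\}^k$. For $\theta\in\{-1,0,1\}^\mE$, define
\begin{gather*}
f_e(y):=10^{-l}\zeta(10^ly_k-v_k)\prod_{i<k}\kappa(10^ly_i-v_i),\qquad f_\theta:=\sum_{e\in\mE}\theta_ef_e,\\
H_\theta:=\partial_kf_\theta,\qquad\pi(\theta):=\frac1L\sum_{(l,v)\in\mE}10^{-lk}\theta_{l,v}^2.
\end{gather*}

\begin{lemma}
\label{lem.multiscale}
With constants independent of $\Lambda$, the following statements hold.
\begin{enumerate}
\item[$(i)$] Let $\zeta_*\in\{\zeta,\zeta'\}$ and $u_l(t)=\sum_{m=0}^{10^l-1}b_{l,m}\zeta_*(10^lt-m)$ with $|b_{l,m}|\leq1$. Then the $u_l$ are orthogonal, and $u=\sum_{l\in\Lambda}u_l$ satisfies $\int u^2\lesssim L$ and $\int u^4\lesssim L^2$.
\item[$(ii)$] $\|\partial_kH_\theta(y)\,dy\|_0\gtrsim\sqrt L\,\pi(\theta)^{3/2}$.
\end{enumerate}
\end{lemma}

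\begin{proof}
$(i)$ The sum $u_{<l}$ over the levels below $l$ is a polynomial of degree at most $2$ on each interval $[m10^{-l},(m+1)10^{-l}]$, and so is each of its terms. Hence $u_l$ is orthogonal to those terms and to $u_{<l}^3$. Since $|u_l|\lesssim1$ and all functions vanish outside $[0,1]$, every partial sum has squared $L^2$ norm $\lesssim L$. Moreover,
\[
\int(u_{<l}+u_l)^4-\int u_{<l}^4=\int\big(6u_{<l}^2u_l^2+4u_{<l}u_l^3+u_l^4\big)\lesssim L.
\]
Summing over $l$ proves the fourth moment bound.

$(ii)$ We may assume $\pi(\theta)>0$. Applying $(i)$ in the variable $y_k$ gives
\[
\int H_\theta^2=c_1L\pi(\theta),\qquad\int|\nabla f_\theta|^4\lesssim L^2,
\]
where $c_1=(\int\kappa^2)^{k-1}\int(\zeta')^2>0$. Let $G$ be the Hardy--Littlewood maximal function of $|\nabla f_\theta|$. The maximal theorem gives $\int G^4\lesssim L^2$. The pointwise Sobolev inequality, see \cite{Haj}, gives $|f_\theta(y)-f_\theta(y')|\lesssim\|y-y'\|(G(y)+G(y'))$.

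For $\lambda>0$, the set $E=\{G>\lambda\sqrt L\}$ thus has Lebesgue measure $\lesssim\lambda^{-4}$. The restriction of $f_\theta$ to the complement of $E$ extends to a bounded function $g$ on $\RR^k$ with $\Lip(g)\lesssim\lambda\sqrt L$. The gradients of $g$ and $f_\theta$ agree almost everywhere outside $E$. H\"older's inequality gives $\int_EH_\theta^2\lesssim L\lambda^{-2}$ and $\int_E|H_\theta|\lesssim\sqrt L\lambda^{-3}$. Since $H_\theta$ is Lipschitz with compact support, we may integrate by parts to find, for a constant $C_1$,
\[
-\int g\,\partial_kH_\theta=\int H_\theta\,\partial_kg\geq\int H_\theta^2-\int_EH_\theta^2-\Lip(g)\int_E|H_\theta|\geq L\big(c_1\pi(\theta)-C_1\lambda^{-2}\big).
\]
Choose $\lambda^2=2C_1/(c_1\pi(\theta))$ and divide by $\Lip(g)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th.lower}}]
We construct models with $Y\in[0,1]^k$. To meet Assumption \ref{ass} $(i)$, multiply $Y$ by $\sigma:=1\wedge C^{1/(k+1+\delta)}$. This multiplies both losses by $\sigma$ and the smoothness constants by at most $\sigma^{-\beta}$. Those constants will be $\lesssim a$, where $a>0$ can be chosen as small as we like, independently of $n$. The rescaling can therefore be ignored.

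In all models, the first $k-1$ kernels are the uniform law on $[0,1]$. We use the following observation twice. If a smooth function $b$ satisfies $|\partial^\alpha b|\lesssim\eps h^{\beta-|\alpha|}$ for $|\alpha|\leq\ell+1$, then for $|\alpha|=\ell$,
\begin{equation}
\label{eq.holder}
|\partial^\alpha b(z)-\partial^\alpha b(z')|\lesssim\eps\min\big(h^\gamma,h^{\gamma-1}\|z-z'\|\big)\leq\eps\|z-z'\|^\gamma.
\end{equation}
If $\beta\geq1$, then also $\Lip(b)\lesssim\eps$.

\textbf{The loss $\mL$.} Take $h=1/\lceil n^{1/(2\beta+d+k-1)}\rceil$. For $t\in[0,1]$, let
\begin{equation}
\label{eq.single.scale}
F_k^w(t|z):=t+ah^\beta\sum_cw_c\Phi_c(z)\,\zeta'(t),
\end{equation}
where $c$ ranges over the grid cubes of side $h$ in $[0,1]^{d+k-1}$. For small $a$, this is a cdf with density in $[1/2,3/2]$. By \eqref{eq.holder}, it satisfies Definition \ref{def.smooth} and Assumption \ref{ass} $(ii)$. Neighbouring models have $\chi^2$-divergence $\lesssim a^2h^{2\beta+d+k-1}\leq a^2/n$, so Lemma \ref{lem.assouad} applies. The maps $T_{P^w}$ differ only in the last coordinate. Hence
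\[
\mL(T_{P^{w'}},P^w)=\iint|F_k^w(t|z)-F_k^{w'}(t|z)|\,dt\,dz\gtrsim ah^{\beta+d+k-1}\sum_c\1(w_c\neq w_c').
\]
The mean of the right-hand side is $\gtrsim ah^\beta\gtrsim a\phi_n(\beta)$. This proves the first bound. For $k=1$ it also proves the second, because $\mW(T_{P^{w'}},P^w)=\mL(T_{P^{w'}},P^w)$.

\textbf{The loss $\mW$ for $k\geq2$.} Let $l_0$ be the smallest positive integer for which $h:=10^{-l_0}$ satisfies $h^\beta\leq\psi_n(\beta)$. Take $\Lambda=\{1,\dots,l_0\}$ if $k=2$ and $\Lambda=\{l_0\}$ if $k\geq3$. As $l_0\gtrsim\log n$, in both cases
\[
h^\beta\gtrsim\psi_n(\beta),\qquad nh^{2\beta+d+k-2}\lesssim L.
\]
For $w=(w_c)_{c\in\mC_{1,h}}$ with $w_c\in\{0,1\}^\mE$, and for $t\in[0,1]$, let
\[
F_k^w(t|x,y_{<k}):=t+\frac{ah^\beta}{\sqrt L}\sum_c\Phi_c(x)H_{w_c}(y_{<k},t).
\]
The perturbation vanishes at $t=0$ and $t=1$. Its derivative in $t$ is bounded by a multiple of $ah^\beta\sum_{l\in\Lambda}10^l\lesssim ah^{\beta-1}\leq a$. For small $a$, we thus have a cdf with density in $[1/2,3/2]$.

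To check smoothness, write the perturbation as $\sum_{l,m}b_{l,m}(z)\zeta'(10^lt-m)$ with $z=(x,y_{<k})$. Each $b_{l,m}$ is a sum of disjointly supported bumps with all side lengths at least $h$. So \eqref{eq.holder} applies to it with $\eps=a/\sqrt L$. Bound the $L^1[0,1]$ norm by the $L^2$ norm and use Lemma \ref{lem.multiscale} $(i)$. For $|\alpha|=\ell$, this gives
\[
\int|\partial^\alpha F_k^w(t|z)-\partial^\alpha F_k^w(t|z')|\,dt\lesssim a\|z-z'\|^\gamma.
\]
Assumption \ref{ass} $(ii)$ follows in the same way from $\Lip(b_{l,m})\lesssim a/\sqrt L$.

Changing the coordinate $(c,e)$ of $w$, with $e$ at level $l$, changes the joint density by $\pm ah^\beta L^{-1/2}\Phi_c(x)\partial_k^2f_e(y)$. The $\chi^2$-divergence is therefore at most a multiple of
\[
a^2L^{-1}h^{2\beta+d}10^{l(2-k)}=a^2L^{-1}h^{2\beta+d+k-2}\lesssim a^2/n,
\]
and Lemma \ref{lem.assouad} applies for small $a$. The resulting pair satisfies $\E\pi(w_c-w_c')\geq1/4$ for every $c$. For $x\in c$, Lemma \ref{lem.multiscale} $(ii)$ gives
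\[
W_1(P_x^w,P_x^{w'})\gtrsim ah^\beta\Phi_c(x)\,\pi(w_c-w_c')^{3/2}.
\]
Integrating over $x$ and applying Jensen's inequality, we obtain $\E[\mW(T_{P^{w'}},P^w)]\gtrsim ah^\beta\gtrsim a\psi_n(\beta)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop.necessary}}]
Replace \eqref{eq.single.scale} by $F_k^w(t|x,y_{<k})=t+a\sum_cw_c\Phi_c(y_1)\zeta'(t)$, where $c$ ranges over the $n$ grid intervals of length $1/n$ in $[0,1]$. For small $a$ these models lie in $\mP'$, and neighbours have $\chi^2$-divergence $\lesssim a^2/n$. Also, $\mL(T_{P^{w'}},P^w)\gtrsim an^{-1}\sum_c\1(w_c\neq w_c')$. Lemma \ref{lem.assouad} gives a lower bound of order $a$.
\end{proof}

\end{document}
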